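# Sharp Golden Ratio bounds for the iterative Bayes estimate of success probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun (2012) estimated the success probability of a binomial model $B(n,p)$ by repeatedly moving the mode of a triangle prior to the posterior mean, and located the resulting estimate between $\frac{x+1}{n+3}$ and $\frac{x+2}{n+3}$. We prove that the estimate equals $\frac{x+c}{n+2c}$ with $\frac32<c\le\phi$, where $\phi$ is the Golden Ratio, and that both constants are best possible. We also give explicit bounds and a uniform asymptotic expansion for $c$. For every $n$ and $x\ne n/2$, the new interval for the estimate is more than 17 times shorter than the best earlier one. Its length is $O(n^{-2})$ when $x/n$ stays away from 0 and 1. Furthermore, the iteration is a contraction with optimal universal constant $\frac12$, and its limit is irrational unless $x=n/2$.

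## 1. Introduction

Let $X\sim B(n,p)$, $n\ge1$, be observed at the value $x$. Many familiar estimates of $p$ add a fixed number $c$ of imaginary successes and failures to the data, which gives $\frac{x+c}{n+2c}$. The MLE has $c=0$, the posterior mean under Jeffreys prior has $c=\frac12$, and Laplace's rule has $c=1$.

Sun (2012) proposed a different estimate, intended for very small samples. Take the triangle prior with mode $\alpha\in(0,1)$,

$$\pi_\alpha(t)=2\min\Big\{\frac t\alpha,\frac{1-t}{1-\alpha}\Big\},\qquad 0<t<1, \tag{1}$$

let $T(\alpha)$ be the posterior mean, and iterate $\alpha_{m+1}=T(\alpha_m)$. Theorem 2 of that paper shows that $T$ has exactly one fixed point, the *iterative Bayes estimate* $\hat p_{IB}(x)$. For one success in one trial it is $1/\phi$, where $\phi=\frac{1+\sqrt5}2$. Theorem 3 of that paper gives a polynomial equation for the estimate and the bounds

$$\frac{x+1}{n+2}<\hat p_{IB}(x)<\frac{x+2}{n+3}\qquad\text{for } x<\frac n2, \tag{2}$$

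with symmetric bounds for $x>n/2$.

For $x\neq n/2$, define $c=c(n,x)$ by

$$\hat p_{IB}(x)=\frac{x+c}{n+2c}. \tag{3}$$

The bounds (2) give $c>1$, but they give no upper bound on $c$ when $|n-2x|=1$. So we ask:

*How many imaginary observations does the iterative Bayes estimate add, and does the Golden Ratio have a role beyond the case of one trial?*

We know of no later work that sharpens (2). The closest results concern another implicitly defined quantity, the median of $Beta(a,b)$. Kerman (2011) proposed the approximation $\frac{a-1/3}{a+b-2/3}$, which has the form (3). Lyon (2026) proved that it is a lower bound for $\frac13<a<b$. Elezović (2026) obtained the next term when $\frac a{a+b}$ stays in a compact subset of $(0,1)$. These results do not cover $\hat p_{IB}$, whose posterior has a corner at the unknown estimate itself.

Two classical devices enter our proof. One is to compare the two branches of an inverse function, as in work on Ramanujan's problem for the exponential series (Watson, 1929). The other is the change of variable that makes a beta integrand Gaussian (Temme, 1992).

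The paper is arranged as follows. Section 2 proves that the iteration converges geometrically. Section 3 proves the irrationality of the estimate, which Sun remarked on without proof. Section 4 states the main result, Theorem 3, which answers the question above. Section 5 contains some comments, and the Appendix proves Theorem 3. Throughout,

$$y=n-x,\qquad N=n+3.$$

## 2. Convergence of the iterative Bayesian approach

We shall often use Chebyshev's inequality in the following form. If a density is multiplied by a positive nondecreasing (nonincreasing) function and renormalized, then the mean of a nondecreasing function can only rise (fall).

Let $f_\alpha(t)\propto t^x(1-t)^y\pi_\alpha(t)$ be the posterior density, and put $P(\alpha)=\int_0^\alpha f_\alpha(t)\,dt$. The function $t(1-t)f_\alpha(t)$ is continuous and vanishes at 0 and 1. Its derivative is $(x+2-Nt)f_\alpha(t)$ for $t<\alpha$ and $(x+1-Nt)f_\alpha(t)$ for $t>\alpha$. Integrating the derivative gives

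$$T(\alpha)=\frac{x+1+P(\alpha)}{N}. \tag{4}$$

If $\alpha<\alpha'$, then $\pi_{\alpha'}/\pi_\alpha$ is nondecreasing in $t$. Hence $T$ is nondecreasing.

Next we bound $P'$. By the reflection $t\mapsto1-t$ we may assume $x\le y$. Put $\rho=\frac\alpha{1-\alpha}$, $b=\alpha^x(1-\alpha)^y$ and

$$\lambda=\int_0^1u^{x+1}\big(1+\rho(1-u)\big)^y\,du,\qquad \mu=\int_0^1u^{y+1}\big(1+\rho^{-1}(1-u)\big)^x\,du .$$

Then $P=L/(L+R)$, where

$$L=\frac1\alpha\int_0^\alpha t^{x+1}(1-t)^y\,dt=\alpha b\lambda,\qquad R=\frac1{1-\alpha}\int_\alpha^1t^x(1-t)^{y+1}\,dt=(1-\alpha)b\mu .$$

Differentiating the integrals gives $L'=b(1-\lambda)$ and $R'=b(\mu-1)$. With $z=\alpha\lambda+(1-\alpha)\mu$, it follows that

$$P'(\alpha)=\frac{z-\lambda\mu}{z^2}\le\frac1{4\lambda\mu}. \tag{5}$$

By the binomial theorem,

$$\lambda=\sum_{j\ge0}\frac{y(y-1)\cdots(y-j+1)}{(x+2)(x+3)\cdots(x+2+j)}\,\rho^j,$$

and $\mu$ is obtained by exchanging $x,y$ and inverting $\rho$. Let $a_j(x)=\prod_{i=0}^{j-1}\frac{x-i}{x+3+i}$, which vanishes for $j>x$. We have $a_j(y)\ge a_j(x)$ and $a_i(x)a_j(x)\ge a_{i+j}(x)$. So the Cauchy–Schwarz inequality gives

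$$(x+2)(y+2)\lambda\mu\ \ge\ \Big(\sum_j\sqrt{a_j(x)a_j(y)}\Big)^2\ \ge\ \sum_k(k+1)a_k(x)=\frac{x+2}2 . \tag{6}$$

The last sum telescopes, because $2(k+1)a_k(x)=(x+2+k)a_k(x)-(x+3+k)a_{k+1}(x)$.

From (4)–(6), $T'\le\frac{y+2}{2N}$. If $x=0$ and $\alpha\to0$, then $\lambda\to\frac12$ and $z\to\mu=\frac1{n+2}$, so $T'\to\frac{n+2}{2N}$. Finally, (4) shows that $T$ maps $(0,1)$ into $[\frac{x+1}N,\frac{x+2}N]$. The contraction principle now gives the following theorem.

**Theorem 1.** *The map $T$ is nondecreasing and Lipschitz with constant*

$$\kappa=\frac{\max(x,n-x)+2}{2(n+3)}<\frac12 .$$

*For every $\alpha_0\in(0,1)$ the iterates converge monotonically to the unique fixed point, and*

$$|\alpha_m-\hat p_{IB}(x)|\le\frac{\kappa^{m-1}}{n+3},\qquad m\ge1 .$$

*For $x=0$ and $x=n$, $\kappa$ is the least Lipschitz constant. Hence no constant smaller than $\frac12$ works for all $n$ and $x$.*

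By reflection and uniqueness,

$$\hat p_{IB}(x)+\hat p_{IB}(n-x)=1. \tag{7}$$

Since $0<P<1$, (4) gives $\hat p_{IB}(x)<\frac12$ for $x<n/2$ and $\hat p_{IB}(x)>\frac12$ for $x>n/2$. Thus $c$ in (3) is well defined, and $c(n,x)=c(n,n-x)$.

## 3. Golden Ratio estimate and irrationality

We first give a short derivation of Sun's polynomial equation for $\tau=\hat p_{IB}(x)$. Insert

$$\frac12\pi_\tau(t)=\frac{1-t}{1-\tau}-\frac{\max(\tau-t,0)}{\tau(1-\tau)}$$

into $\int_0^1(t-\tau)f_\tau(t)\,dt=0$. This gives

$$\tau\int_0^1(\tau-t)t^x(1-t)^{y+1}\,dt=\int_0^\tau(\tau-t)^2t^x(1-t)^y\,dt .$$

Evaluating both sides and multiplying by $N!/(x!\,y!\,\tau)$, we get

$$(y+1)(N\tau-x-1)=2\tau^{x+2}\sum_{j=0}^y(-1)^j\binom N{y-j}\binom{x+j}j\tau^j. \tag{8}$$

By the case $y=0$ and (7), $\hat p_{IB}(0)$ is a zero of

$$\Phi_n(t)=(1-t)^{n+2}-1+\frac{n+3}2\,t. \tag{9}$$

For $n=1$ the only zero in $(0,1)$ is $1-\frac1\phi=\frac\phi{1+2\phi}$. So Sun's Golden Ratio estimate says that $c=\phi$ when $n=1$.

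Now let $x>n/2$, and suppose that $\tau=u/v$ with coprime positive integers $u,v$. Since $\frac12<\tau<1$, we have $u<v<2u$, so $u\ge2$. Multiplying (8) by $v^{n+2}$ shows that $u^{x+2}$ divides the integer

$$(y+1)\big(Nu-(x+1)v\big)=(y+1)\,v\,P(\tau).$$

This integer is positive, and it is less than $2xu$ because $y+1\le x$. Thus $2^{x+1}\le u^{x+1}<2x$, which is impossible. Together with (7), this proves the next theorem.

**Theorem 2.** *The estimate $\hat p_{IB}(x)$ equals $\frac12$ if $x=n/2$, and is irrational otherwise.*

## 4. Sharp bounds in the binomial model

The size of $c$ is governed by

$$V=\frac{(x+\frac32)(n-x+\frac32)}{n+3}. \tag{10}$$

Since $\frac1V=\frac1{x+3/2}+\frac1{y+3/2}$, the quantity $V$ increases with $x$ and with $y$, and $V\ge\frac{15}{16}$. It tends to infinity exactly when $\min(x,y)$ does.

**Theorem 3.** *Let $n\ge1$, $0\le x\le n$ and $x\ne n/2$, and write $\hat p_{IB}(x)=\frac{x+c}{n+2c}$.*

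**(1).** *We have*

$$\frac32<c\le\phi .$$

*Equality holds if and only if $n=1$, and $\frac32$ is the infimum of $c$. In particular,*

$$\frac{x+\frac32}{n+3}<\hat p_{IB}(x)\le\frac{x+\phi}{n+2\phi}\qquad\text{for } x<\frac n2,$$

*and both inequalities are reversed for $x>n/2$.*

**(2).** *More precisely,*

$$c=\frac32+\frac1{\sqrt{18\pi V}+\theta},\qquad\text{where}\quad 0<\theta<2+\frac{2.8}{\sqrt V}<5. \tag{11}$$

**(3).** *With an absolute implied constant,*

$$\theta=\frac{9\pi}4-6+O(V^{-1/2}).$$

The proof is given in the Appendix.

Let us compare this with (2) for $x<n/2$. The interval (2) has length $\frac{n-x+1}{(n+2)(n+3)}$. The inequality $0<\theta<5$ confines $c$ to an interval of length

$$\Delta=\frac5{\sqrt{18\pi V}\,(\sqrt{18\pi V}+5)}<\min\Big\{\frac1{17},\frac1{11V}\Big\}.$$

It therefore confines $\hat p_{IB}(x)$ to an interval of length less than $\frac{n-2x}{(n+3)^2}\Delta$. So the new interval is shorter than (2) by a factor greater than $\max(17,11V)$. Table 1 gives examples.

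Table 1: Intervals containing $\hat p_{IB}(x)$, rounded outwards

| $n$ | $x$ | from Sun's bounds (2) | from $0<\theta<5$ |
|---|---|---|---|
| 3 | 1 | (0.40000, 0.50000) | (0.41859, 0.41962) |
| 10 | 0 | (0.08333, 0.15385) | (0.11966, 0.12210) |
| 10 | 4 | (0.41666, 0.46154) | (0.42371, 0.42396) |
| 100 | 30 | (0.30392, 0.31068) | (0.30591, 0.30594) |

By part (3), putting $\theta=\frac{9\pi}4-6$ in (11) gives a closed form for $\hat p_{IB}(x)$ with error $O(n^{-1}V^{-3/2})$, uniformly in $x$.

**Remark.** Negative binomial model

Sun observed that $x$ successes before the $k$-th failure give the same estimate as $x$ successes in $n=x+k$ trials, since the likelihoods are proportional. Theorems 1–3 therefore hold for negative binomial and geometric samples as well.

## 5. Discussion

The iterative Bayes estimate is defined through priors that depend on the data. Nevertheless, it is always close to the posterior mean under the fixed prior $Beta(\frac32,\frac32)$, and it lies between that mean and the posterior mean under $Beta(\phi,\phi)$. The Golden Ratio thus has a meaning for all sample sizes: it is the largest number of imaginary successes that the method ever adds.

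The constants $\frac32$, $\phi$, $18\pi$ and $\frac{9\pi}4-6$ in Theorem 3 are exact. We do not claim that the bounds on $\theta$ in (11) are optimal, and the exact range of $\theta$ is left open.

## Appendix. Proof of Theorem 3

By (7) we may assume $x<n/2$. From now on write

$$p=\hat p_{IB}(x),\quad q=1-p,\quad r=q-p>0,\quad P=P(p),\quad Q=1-P,$$

$$\varepsilon=c-\tfrac32,\qquad \delta=P-\tfrac12,\qquad M=Npq .$$

By (4), $Np=x+\frac32+\delta$. Comparing this with (3) gives $\delta=r\varepsilon$.

**1. An exact formula for $\varepsilon$.** Let $\Lambda(s)=\log(q+pe^s)-ps$. This function is strictly convex, has its minimum $0$ at $s=0$, and tends to infinity as $s\to\pm\infty$.

Substitute $t=pe^s/(q+pe^s)$ in the posterior $f_p$. The density of $s$ is proportional to

$$e^{(x+1)s}\min(e^s,1)(q+pe^s)^{-N}=e^{-Ps}\min(e^s,1)\,e^{-N\Lambda(s)} .$$

The half-lines $s<0$ and $s>0$ have masses $P$ and $Q$. Hence

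$$P\int_0^\infty e^{-Ps-N\Lambda(s)}\,ds=Q\int_0^\infty e^{-Qs-N\Lambda(-s)}\,ds. \tag{12}$$

For $w>0$, define $s_+,s_->0$ by $\Lambda(s_+)=\Lambda(-s_-)=w$, and put $h=(s_++s_-)/2$. The map $w\mapsto h$ is an increasing bijection of $(0,\infty)$. We take $h$ as the independent variable.

The equation $\Lambda(s_+)=\Lambda(s_+-2h)$ gives

$$e^{s_+}=e^h\,\frac{q\sinh ph}{p\sinh qh},\qquad q+pe^{s_+}=e^{ph}\,\frac{q\sinh h}{\sinh qh}.$$

With $\ell(z)=\log\frac{\sinh z}z$ and $\ell(0)=0$, this means

$$s_\pm=h\mp d,\qquad d=\ell(qh)-\ell(ph),\qquad w=p[\ell(h)-\ell(ph)]+q[\ell(h)-\ell(qh)]. \tag{13}$$

Define the following functions of $h$:

$$g=\frac{6d}{rh},\qquad \eta=\sqrt{\frac{2w}{pq}},\qquad D=\frac{Qs_--Ps_+}2=\frac d2-\delta h=\frac{rh}{12}(g-12\varepsilon),$$

$$W=\int_0^1e^{-uPs_+-(1-u)Qs_-}\,du=\exp\Big\{-\frac h2+\delta d+\ell(D)\Big\}. \tag{14}$$

Now let $w$ be exponentially distributed with rate $N$, and let $E$ denote the corresponding expectation. Then $\eta$ has density $M\eta e^{-M\eta^2/2}$, and $\Pr(s_\pm>s)=e^{-N\Lambda(\pm s)}$. So (12) says that $Ee^{-Ps_+}=Ee^{-Qs_-}$. Since $e^{-Ps_+}-e^{-Qs_-}=2DW$, we obtain

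$$12\varepsilon=\frac{E[ghW]}{E[hW]}. \tag{15}$$

Both expectations are finite, since $W\le1$, $|d|<h$, and $s_\pm$ have exponential tails.

**2. Elementary estimates.** The function $\ell'(z)=\coth z-1/z$ is odd and increasing, with $|\ell'(z)|<1$ and $|\ell'(z)|\le|z|/3$. For $z>0$, the function $K(z)=z\ell'(z)$ satisfies

$$0<K'(z)=\frac{\sinh z\cosh z-z}{\sinh^2z}<1.$$

For $0<a<b$ we have $\ell(bh)-\ell(ah)=h\int_a^b\ell'(uh)\,du$, and the derivative of this in $h$ is $\int_a^bK'(uh)\,du$. Therefore

$$g \text{ and } w/h \text{ are increasing},\qquad 0<g<6,\qquad 0<d'<r,\qquad 0<w'<2pq. \tag{16}$$

By (15), $0<\varepsilon<\frac12$, that is, $0<\delta<r/2$.

We also need $Q\ge1/e$. This is the log-concave form of the inequality of Grünbaum (1960), and its standard proof is short. The density $f_p$ is log-concave, hence so is its survival function $S$. The mean of $f_p$ is $p$, so Jensen's inequality gives

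$$\log Q=\log S(p)\ge\int_0^1 f_p\log S=-1.$$

Thus $P,Q>\frac13$ and $\delta\le\frac12-\frac1e<\frac2{15}$. Since $M=V+\delta(y-x-\delta)/N$ and $1\le y-x<N$,

$$V<M<V+\tfrac2{15}. \tag{17}$$

Euler's product $\frac{\sinh z}z=\prod_{k\ge1}(1+\frac{z^2}{k^2\pi^2})$ gives

$$\ell(bh)-\ell(ah)=\frac16\int_{a^2}^{b^2}\Psi(v)\,dv,\qquad \Psi(v)=6\sum_{k\ge1}\frac{h^2}{k^2\pi^2+vh^2}.$$

Let $J,Y_1,Y_2$ be independent random variables with the following laws:

- $J=(k\pi)^{-2}$ with probability $6(k\pi)^{-2}$, for $k\ge1$;
- $Y_1$ is uniform on $[p^2,q^2]$, an interval of length $r$;
- $Y_2$ has density $(p\mathbf 1_{v>p^2}+q\mathbf 1_{v>q^2})/(3pq)$ on $[0,1]$.

Write $\langle\cdot\rangle$ for the average over these variables with $h$ fixed. Their means are $\frac1{15}$, $\frac12(1-2pq)$ and $\frac56(1-pq)$. Put $Z=JY_2$, so that $Z\le\pi^{-2}$ and $\langle Z\rangle\le\frac1{18}$. Then (13) becomes

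$$g=\Big\langle\frac h{1+JY_1h^2}\Big\rangle,\qquad \eta^2=\langle\Psi(Y_2)\rangle=\Big\langle\frac{h^2}{1+Zh^2}\Big\rangle. \tag{18}$$

We draw three consequences. First, by Jensen's inequality,

$$\frac h{1+h^2/30}\le g\le h,\qquad \frac{h^2}{1+h^2/18}\le\eta^2\le h^2. \tag{19}$$

Second, $w'=pqh\chi$, where $\chi=\langle(1+Zh^2)^{-2}\rangle\le1$. Chebyshev's inequality gives

$$-\chi'=4h\langle Z(1+Zh^2)^{-3}\rangle\le4h\langle Z\rangle\chi\le\tfrac29h\chi.$$

Hence

$$\chi e^{h^2/9}\quad\text{and}\quad e^{Mh^2/2-Nw}\quad\text{are nondecreasing}. \tag{20}$$

Third, by (18), $(\log(h/\eta))'$ is a weighted average of $\frac{Zh}{1+Zh^2}\le\frac{\sqrt Z}2\le\frac1{2\pi}$. It is also at most $\frac1{2h}$, because $\eta^2/h$ is increasing. So

$$\Big(\log\frac h\eta\Big)'\le\min\Big\{\frac1{2\pi},\frac1{2h}\Big\}\le\frac1{\pi+h}. \tag{21}$$

**3. The bound $\theta>0$.** Put $\beta=\frac5{288}\max(7pq-1,0)$.

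**Lemma 1.** *We have $g\le\eta+\beta\eta^3$.*

*Proof.* Let $v_1=1-2pq$ and $v_2=\frac56(1-pq)$. Apply the Cauchy–Schwarz inequality in (18) and integrate over $Y_1$. This gives

$$g^2\le\Big\langle\frac{h^2}{(1+Jp^2h^2)(1+Jq^2h^2)}\Big\rangle\le\Psi(v_1).$$

Since $\Psi$ is convex, $\eta^2\ge\Psi(v_2)$. Now $6(v_2-v_1)=7pq-1$ and $\Psi$ is decreasing, so the lemma holds when $pq\le\frac17$.

Otherwise $v_1<v_2\le\frac54v_1$, because $pq\le\frac14$. Then

$$\Psi(v_1)-\Psi(v_2)=\sum_{k\ge1}\frac{(7pq-1)h^4}{(k^2\pi^2+v_1h^2)(k^2\pi^2+v_2h^2)}\le\frac54(7pq-1)\Big(\frac{\Psi(v_2)}6\Big)^2=2\beta\,\Psi(v_2)^2 .$$

Thus $g^2\le\eta^2+2\beta\eta^4\le(\eta+\beta\eta^3)^2$. $\square$

**Lemma 2.** *We have $hW<3$, and the function $F=\frac h\eta We^{4\beta\eta^2}$ is decreasing.*

*Proof.* For $a,b>0$ let $\Omega(a,b)=\int_0^1e^{-ua-(1-u)b}\,du$, so that $W=\Omega(Ps_+,Qs_-)$. The quantity $-\partial_a\log\Omega$ is the mean of the density on $[0,1]$ proportional to $e^{-ua}e^{ub}$. By Chebyshev's inequality and $e^a-1\ge a+a^2/2$,

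$$-\partial_a\log\Omega\ge\frac1a-\frac1{e^a-1}\ge\frac1{2+a}.$$

Symmetrically, $-\partial_b\log\Omega\ge\frac1{2+b}$. We have $s_\pm'=1\mp d'>0$, $s_\pm<2h$ and $P,Q>\frac13$. Hence

$$-(\log W)'\ge\frac{s_+'}{2/P+s_+}+\frac{s_-'}{2/Q+s_-}\ge\frac1{3+h}.$$

As $W\to1$ when $h\to0$, this gives $W\le\frac3{3+h}$, so $hW<3$. Together with (21), it also shows that $F$ is decreasing when $\beta=0$.

Now let $\beta>0$. By (14) and $|\ell'|<1$,

$$(\log W)'\le-\tfrac12+\delta d'+\big|\tfrac12d'-\delta\big| .$$

The right side is convex in $d'\in[0,r]$. Since $0<\delta<r/2$, its values at both endpoints are at most $-\frac12+\frac r2=-p$. Also $(4\beta\eta^2)'\le16\beta$ by (16). Using (21), we get

$$(\log F)'\le\frac1{2\pi}-p+\frac5{18}(7pq-1)=-\frac1{18}\Big(35p^2-17p+5-\frac9\pi\Big).$$

This is negative, because $35p^2-17p\ge-\frac{289}{140}>-2.07$ and $5-\frac9\pi>2.13$. $\square$

Put $M_1=M+8\beta$. By (15), $12\varepsilon$ is the mean of $g$ when $\eta$ has density proportional to $F\cdot\eta^2e^{-M_1\eta^2/2}$. We replace $g$ by $\eta+\beta\eta^3$ using Lemma 1. We then remove $F$ using Lemma 2 and Chebyshev's inequality. This yields

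$$12\varepsilon\le\frac{\int_0^\infty(\eta+\beta\eta^3)\,\eta^2e^{-M_1\eta^2/2}\,d\eta}{\int_0^\infty\eta^2e^{-M_1\eta^2/2}\,d\eta}=\sqrt{\frac8{\pi M_1}}\Big(1+\frac{4\beta}{M_1}\Big)\le\sqrt{\frac8{\pi M}}. \tag{22}$$

The last step is the inequality $(1+t)^2(1-2t)\le1$ with $t=4\beta/M_1$. By (17), $1/\varepsilon\ge\sqrt{18\pi M}>\sqrt{18\pi V}$. Hence $\theta>0$.

**4. The upper bound for $\theta$.**

**Lemma 3.** *The function $We^{h/2}$ is nondecreasing.*

*Proof.* By (14), its logarithmic derivative is $\delta d'+\ell'(D)D'$. Recall that $D=\frac{rh}{12}(g-12\varepsilon)$ and that $g$ is increasing. So wherever $D\ge0$ we have $D'\ge0$, and the derivative is nonnegative.

Suppose $D<0$. Then $g<12\varepsilon<2$, by (22) and $M>\frac{15}{16}$. Since $g(6)\ge\frac{30}{11}$ by (19), we must have $h<6$. Consequently

$$0<-\ell'(D)\le\frac{|D|}3\le\frac{\delta h}3<2\delta .$$

As $D'<d'/2$, we get $\ell'(D)D'\ge\ell'(D)\,d'/2\ge-\delta d'$. $\square$

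Put $U=M+\frac29$. By (15), $12\varepsilon$ is the mean of $g$ when $h$ has density proportional to $hWw'e^{-Nw}$. Up to a constant factor, this density is

$$\big(We^{h/2}\big)\big(\chi e^{h^2/9}\big)\big(e^{Mh^2/2-Nw}\big)\cdot h^2e^{-h/2-Uh^2/2}.$$

The three factors in parentheses are nondecreasing, by Lemma 3 and (20). Let $E_*$ denote expectation for the density on $(0,\infty)$ proportional to $h^2e^{-h/2-Uh^2/2}$. Chebyshev's inequality, (19) and the Cauchy–Schwarz inequality give, in turn,

$$12\varepsilon\ \ge\ E_*g\ \ge\ E_*\frac h{1+h^2/30}\ \ge\ \frac{(E_*h)^2}{E_*h+E_*[h^3]/30}. \tag{23}$$

For $\gamma\ge0$ let $m_k=\int_0^\infty h^ke^{-\gamma h-Uh^2/2}\,dh$ and $R_k=m_{k+1}/m_k$. By the Cauchy–Schwarz inequality, $R_k$ is nondecreasing in $k$. Integration by parts gives $(k+1)/R_k=\gamma+UR_{k+1}$, so $(k+1)/R_k$ is nondecreasing too. (This is a special case of the moment inequalities of Karlin, Proschan and Barlow (1961).) Hence

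$$R_2\le R_3\le\tfrac43R_2,\qquad R_4\le\tfrac53R_2 .$$

It follows that $\frac{d}{d\gamma}\frac1{R_2}=\frac{R_3}{R_2}-1$ lies in $[0,\frac13]$. At $\gamma=0$ we have $1/R_2=\sqrt{\pi U/8}$. So at $\gamma=\frac12$,

$$\sqrt{\frac{\pi U}8}\le\frac1{R_2}\le\sqrt{\frac{\pi U}8}+\frac16 .$$

With $\gamma=\frac12$, (23) now gives

$$\frac1\varepsilon\le\frac{12}{R_2}+\frac{12R_3R_4}{30R_2}\le\frac{12}{R_2}+\frac89R_2\le\sqrt{18\pi U}+2+\frac89\sqrt{\frac8{\pi U}} .$$

By (17), $V<U<V+\frac{16}{45}$, so $\sqrt U<\sqrt V+\frac8{45\sqrt V}$. Therefore

$$\theta<2+\Big(\frac8{45}\sqrt{18\pi}+\frac89\sqrt{\frac8\pi}\Big)\frac1{\sqrt V}<2+\frac{2.8}{\sqrt V}<5,$$

where the last step uses $V\ge\frac{15}{16}$. This completes part (2).

**5. Proof of part (3).** All implied constants below are absolute. If $\eta\le1$, then (19) gives $h^2\le\frac{18}{17}$, $h=\eta+O(\eta^3)$ and $g=\eta+O(\eta^3)$. Moreover $d\le h^2/6$, $|D|\le h$ and $0\le\ell(D)\le D^2/6$. So (14) gives $W=1-\eta/2+O(\eta^2)$. Thus

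$$hW=\eta-\tfrac12\eta^2+O(\eta^3),\qquad ghW=\eta^2-\tfrac12\eta^3+O(\eta^4).$$

These two relations also hold for $\eta>1$, because $0<hW<3$ and $0<g<6$.

With $\sigma=M^{-1/2}$, the first four moments of $\eta$ are $\sqrt{\pi/2}\,\sigma$, $2\sigma^2$, $3\sqrt{\pi/2}\,\sigma^3$ and $8\sigma^4$. So for small $\sigma$, (15) gives

$$\frac1\varepsilon=12\,\frac{\sqrt{\pi/2}\,\sigma-\sigma^2+O(\sigma^3)}{2\sigma^2-\frac32\sqrt{\pi/2}\,\sigma^3+O(\sigma^4)}=\sqrt{18\pi M}+\frac{9\pi}4-6+O(\sigma).$$

By (17), this proves part (3) when $V$ exceeds an absolute constant. For bounded $V$ it follows from part (2).

**6. Proof of part (1).** Part (2) shows that $c>\frac32$ and that $c\to\frac32$ as $V\to\infty$. Section 3 shows that $c=\phi$ for $n=1$. It remains to prove $c<\phi$ for $n\ge2$.

We have $(\phi-\frac32)^{-2}=36+16\sqrt5<72$. Hence $\theta>0$ implies $c<\phi$ whenever $V\ge4/\pi$. If $x\ge1$, then $y\ge2$ and $V\ge\frac{35}{24}>\frac4\pi$. If $x=0$ and $n\ge7$, then $V\ge\frac{51}{40}>\frac4\pi$.

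Five cases remain: $x=0$ and $2\le n\le6$. The function $\Phi_n$ in (9) is convex on $[0,1]$ and vanishes at $0$ and $p$. So $\Phi_n(t)>0$ with $t\in(0,1)$ implies $p<t$. Take $t_n=\frac{21}{13n+42}$, which is the value of (3) for $x=0$ and $c=\frac{21}{13}$. Table 2 shows that $\Phi_n(t_n)>0$.

Table 2: The five remaining cases

| $n$ | $(1-t_n)^{n+2}$ | $1-\frac{n+3}2t_n$ |
|---|---|---|
| 2 | $(47/68)^4>0.2282$ | $31/136<0.2280$ |
| 3 | $(20/27)^5>0.2230$ | $2/9<0.2223$ |
| 4 | $(73/94)^6>0.2193$ | $41/188<0.2181$ |
| 5 | $(86/107)^7>0.2166$ | $23/107<0.2150$ |
| 6 | $(33/40)^8>0.2145$ | $17/80=0.2125$ |

Since $\frac c{n+2c}$ is increasing in $c>0$, we obtain $c<\frac{21}{13}<\phi$ in these cases. Theorem 3 is proved. $\square$
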